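# Minimax Optimal Two-Sample Testing from Separate Locally Private Surveys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interaction improves the rate of two-sample testing under local differential privacy (LDP). With or without it, the known minimax rates equal those of one-sample testing with the smaller sample. We show that this equality fails when the two samples are collected separately. Each sample is gathered by its own survey, with unrestricted interaction, and the surveys exchange $b$ bits while they run. We determine the minimax separation rate up to constants for all sample sizes $n_1\le n_2$, all $b$ and all privacy levels $\alpha\le1$, for multinomials with any number of categories and for Hölder and Besov densities. For $s$-smooth densities in dimension $d$, the rate is
$$(n_1\alpha^2)^{-\frac{s}{2s+d}}\ \vee\ (2^b n_1n_2\alpha^4)^{-\frac{s}{4s+3d}}.$$
Thus, for samples of equal size, interaction within the samples gives no gain, and each bit passed between them is worth a doubling of one sample. The lower bounds follow from a reduction that holds in every statistical model: a two-sample test can be turned into an estimator by repeating one of the surveys. For equal sample sizes and $b=0$, the reduction also gives the optimal density rates at every privacy level and for two trusted curators.

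## 1 Introduction

Many two-sample comparisons involve data that were not collected together. Two firms compare their telemetry, two countries compare health surveys, or an analyst compares two published releases. Under LDP, a curator sees only randomized answers to the questions it chose to ask. Two curators who asked different questions may have little to compare, however well each survey was designed.

Mun, Kwak and Kim (2024) studied two-sample testing with non-interactive LDP mechanisms. For smooth densities they obtained the rate $(n_1\alpha^2)^{-2s/(4s+3d)}$, up to a logarithmic factor. Kent, Berrett and Yu (2025) obtained the faster rate $(n_1\alpha^2)^{-s/(2s+d)}$ by letting each question depend on earlier answers from both samples. Both papers prove their lower bounds by treating the second distribution as known. This argument cannot detect a difficulty caused by having two unknown distributions. It also does not say whether the gain comes from interaction within the samples or between them.

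We answer both questions. Write $N_i=n_i\alpha^2$. For a target separation $\rho$, let $N_{\rm one}$ and $N_{\rm est}$ be the values of $n\alpha^2$ needed for interactive one-sample testing and for estimation. For multinomials in $\ell_1$ and for smooth densities, two surveys that exchange $b$ bits can test at separation $\rho$ if and only if
$$N_1\wedge N_2\gtrsim N_{\rm one}\qquad\text{and}\qquad 2^bN_1N_2\gtrsim N_{\rm one}\,N_{\rm est}.\tag{1}$$
Suppose the surveys do not communicate. If they have equal size, that size must be the geometric mean of the sizes for testing and for estimation. If one survey is only large enough for a one-sample test, the other must be large enough to estimate its whole distribution.

### 1.1 Related Prior Work

For one-sample multinomial testing, the optimal rates with and without shared randomness are due to Acharya et al. (2021). Interactive lower bounds were proved by Amin et al. (2020), Berrett and Butucea (2020) and Acharya et al. (2022). Acharya et al. (2020) found the one-sample rate when all owners together share $b$ random bits. Our upper bound builds on their idea of compressing the domain with a short seed. Their lower bound does not apply here, since each of our surveys has unlimited randomness and interaction.

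Canonne and Sun (2023) treated two-sample testing with unequal privacy levels, with randomness shared by all owners or by none. Without privacy, the larger sample affects the $\ell_1$ rate (Bhattacharya and Valiant, 2015). Kent et al. (2025) observed that it does not in either of their LDP models. Kim (2026) determined the rates for a single trusted curator who holds both samples. Gerber and Polyanskiy (2024) found a different product relation between testing and estimation in a non-private setting.

The closest antecedent of our lower bound is in communication complexity. Two parties without shared randomness need messages of length about $\sqrt k$ for a referee to decide whether their $k$-bit strings are equal (Ambainis, 1996; Newman and Szegedy, 1996). Babai and Kimmel (1997) showed that the product of the two lengths must be at least of order $k$, by describing an input through a sample of its messages. Chakrabarti et al. (2001) and Jain and Klauck (2009) developed information-theoretic versions. Theorem 3.1 adapts the sampling idea of Babai and Kimmel to statistical experiments.

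### 1.2 Techniques and Results

For the lower bounds, we simulate the first survey under every candidate distribution and run the test against real outputs of the second. A PAC-Bayes inequality shows that the number of repetitions needed depends on the information in the first survey, and not on the number of candidates. Lower bounds for estimation then become lower bounds for testing.

For the upper bounds, we construct a short list of mechanisms such that every alternative is detected by most of them. The smaller survey runs one at random, and the larger survey runs as many as it can afford.

| | Non-interactive (Mun et al.) | Jointly interactive (Kent et al.) | Two surveys, $b$ bits |
|---|---|---|---|
| Multinomials, $\ell_2$ | $k^{1/4}N_1^{-1/2}$ | $N_1^{-1/2}$ | $N_1^{-1/2}\vee(k/M)^{1/4}$ |
| Densities, $\mathbb L_2$ | $N_1^{-2s/(4s+3d)}$ | $N_1^{-s/(2s+d)}$ | $N_1^{-s/(2s+d)}\vee M^{-s/(4s+3d)}$ |

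**Table 1.** Rates for $\alpha\le1$, with $M=2^bN_1N_2$. The first row omits the regime of very large $k$, which Theorem 4.1 covers. Earlier rates are shown without logarithmic factors, and Kent et al. use Sobolev classes.

*Summary of contributions.*

- **Testing implies estimation (Theorem 3.1).** In every model and for every distance, two-sample testing from separate LDP surveys is at most quadratically easier than estimation.
- **Optimal multinomial testing (Theorem 4.1).** We find the rate in $\ell_r$, $1\le r\le2$, for all $k,n_1,n_2,b$. A permutation test attains it.
- **Optimal density testing (Theorem 5.1).** We find the rate over Hölder and Besov classes with no logarithmic gap. The two known rates are its extreme cases.
- **Other privacy regimes (Theorem 5.2).** For equal samples and $b=0$, we find the density rate for every $\alpha>0$, and also under federated and central privacy.

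### 1.3 Notation

We write $[k]=\{1,\dots,k\}$. For a signed measure, $\|\cdot\|_1$ is its total mass in absolute value. $\mathrm{KL}$ denotes Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ mutual information. Logarithms are natural.

We fix error levels $\gamma,\beta>0$ with $\Delta:=1-\gamma-\beta>0$. We assume $2\le n_1\le n_2$ and put
$$N_i=n_i\alpha^2,\qquad M=2^bN_1N_2,\qquad \tau=\tanh(\alpha/2).$$
Constants $c,C$, and those hidden in $\asymp$ and $\gtrsim$, depend only on $\gamma,\beta$. For densities they may also depend on $s,d,R$. Unless stated otherwise, $\alpha\le1$.

### 1.4 Outline of the Paper

Section 2 defines the model, and Section 3 states the reduction. Sections 4 and 5 treat multinomials and densities. The appendix contains the proofs.

## 2 Background

### 2.1 Two-Sample Testing with Separate Surveys

The first curator has $n_1$ owners with data drawn from $P_Y$. The second has $n_2$ owners with data drawn from $P_Z$. All data are independent. All spaces are standard Borel and all maps are measurable.

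**Definition 2.1 (LDP protocol with $b$ bits).** Each curator keeps a record, initially empty. A protocol is a finite sequence of steps. The acting curator and the kind of each step are fixed in advance. There are two kinds.

1. *Query.* Based on its record $y$, the curator chooses one of its owners and a channel. An owner with datum $x$ returns a reply with density $Q(\cdot\mid x,y)$ with respect to a probability kernel $\mu(\cdot\mid y)$. The curator may instead choose no owner and draw a random element itself. The result is appended to its record.
2. *Message.* The curator computes one bit from its record. The bit is appended to the other curator's record.

There are $b$ messages in total. For a record $y$, let $\ell_i(y\mid x)$ be the product of the densities of owner $i$'s replies when that owner's datum is $x$. The protocol is $\alpha$-LDP if, for all owners of both surveys,
$$\ell_i(y\mid x)\le e^\alpha\ell_i(y\mid x')\quad\text{for all complete records }y\text{ and all }x,x'.\tag{2}$$

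We call one curator's part of the protocol a *survey*. A survey may be adaptive and may return to an owner many times. Afterwards, an analyst receives both complete records, so $b$ limits only the communication during data collection. Non-interactive mechanisms are included in the case $b=0$.

### 2.2 Minimax Framework

Let $\mathcal P$ be a class of pairs of distributions, with a distance $\mathrm{dist}$. A test $\phi\in[0,1]$, computed from the two records, *succeeds at separation $\rho$* if, for all $(P_Y,P_Z)\in\mathcal P$,
$$\mathbb E\phi\le\gamma\ \text{ when }P_Y=P_Z,\qquad \mathbb E\phi\ge1-\beta\ \text{ when }\mathrm{dist}(P_Y,P_Z)\ge\rho.$$
The minimax rate $\rho^*$ is the infimum of the $\rho$ at which some $\alpha$-LDP protocol with $b$ bits has a successful test.

### 2.3 Permutation Testing Procedure

Given independent vectors $\tilde{\mathbf Y}_i,\tilde{\mathbf Z}_i$ for $i\in[n]$, put
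$$\mathbf D_i=\tilde{\mathbf Y}_i-\tilde{\mathbf Z}_i,\qquad U=\sum_{i\ne i'}\mathbf D_i^\top\mathbf D_{i'}.\tag{3}$$
Let $U^*$ be the value of $U$ after each pair $(\tilde{\mathbf Y}_i,\tilde{\mathbf Z}_i)$ is swapped independently with probability $1/2$. We reject when $\mathbb P(U^*\ge U\mid\text{data})\le\gamma$. The swaps form a group, so the test has level $\gamma$ whenever the two members of each pair have the same law (Hemerik and Goeman, 2018).

## 3 From Two-Sample Testing to Estimation

The first two results of this section make no privacy assumption. Let $(\Theta,\mathrm{dist})$ be a pseudometric space, and let $\{\mathbb A_\theta\}$ and $\{\mathbb B_\theta\}$ be two families of laws indexed by $\Theta$. For a test $\phi$, write $\Phi(\theta,\theta')=\int\phi\,d(\mathbb A_\theta\otimes\mathbb B_{\theta'})$. Assume that
$$\Phi(\theta,\theta)\le\gamma\ \text{ for all }\theta,\qquad\Phi(\theta,\theta')\ge1-\beta\ \text{ whenever }\mathrm{dist}(\theta,\theta')\ge\rho.\tag{4}$$

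**Theorem 3.1 (Testing implies estimation).** *Assume (4), and suppose that $\mathrm{KL}(\mathbb A_\theta\|\mathbb A_*)\le I$ for some law $\mathbb A_*$ and all $\theta$. Then there is an estimator $\hat\theta$, based on $T=\lceil2(I+3)/\Delta^2\rceil$ independent draws from $\mathbb B_\theta$, such that*
$$\mathbb P_\theta\{\mathrm{dist}(\hat\theta,\theta)<\rho\}\ge7/8\quad\text{for every }\theta\in\Theta.$$

Combining this with Fano's argument gives our main tool for lower bounds.

**Corollary 3.1 (Product inequality).** *Assume (4) with $\Theta$ finite. Let $\theta$ be drawn from a prior under which every open ball of radius $\rho$ has mass at most $e^{-H}$, where $H\ge\log2$. Let $I_1$ and $I_2$ be the mutual informations between $\theta$ and one draw from $\mathbb A_\theta$ and from $\mathbb B_\theta$, respectively. Then*
$$(I_1+1)\,I_2\ge\Delta^2H/144.$$

Under LDP, the information in a survey is bounded whatever the model. This gives the following statement.

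**Corollary 3.2 (Arbitrary models under LDP).** *Let $\mathcal M$ be any set of distributions with any pseudometric. Suppose that an $\alpha$-LDP protocol with $b$ bits has a test that succeeds at separation $\rho$ on $\mathcal M\times\mathcal M$. Assume that $b=0$, or that each owner in the second survey replies at most once. Then a single $\alpha$-LDP survey of at most*
$$C\,2^b(1+N_1)\,n_2$$
*owners estimates every $P\in\mathcal M$ to within $\rho$ with probability at least $7/8$.*

Conversely, two estimates that are each accurate to $\rho/4$ with probability $7/8$ give a test with errors at most $1/4$. So for two equal surveys that do not communicate, the value of $n\alpha^2$ needed for testing lies between the square root of that for estimation at accuracy $\rho$ and the full value at accuracy $\rho/4$, up to constants.

## 4 Two-Sample Testing for Multinomials with Separate Surveys

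### 4.1 Private Minimax Rates for Multinomial Testing

Let $\mathcal P$ contain all pairs of probability vectors $(\mathbf p_Y,\mathbf p_Z)$ on $[k]$, $k\ge2$, with distance $\|\mathbf p_Y-\mathbf p_Z\|_r$. Define
$$\psi=1\wedge\big(N_1^{-1/2}\vee\xi\big),\qquad \xi=\begin{cases}(k/M)^{1/4},&M\ge k^3,\\[2pt] \big\{\log(ek^3/M)/M\big\}^{1/6},&M<k^3.\end{cases}$$

**Theorem 4.1 (Minimax rate for multinomials).** *For all $k,n_1,n_2,b$, all $\alpha\le1$ and all $r\in[1,2]$,*
$$\rho^*\asymp\psi\,(k\wedge\psi^{-2})^{1/r-1/2}.$$
*In particular, the $\ell_2$ rate is $\psi$, and the $\ell_1$ rate is $1\wedge\{(k/N_1)^{1/2}\vee(k^3/M)^{1/4}\}$.*

In $\ell_1$, the theorem is (1) with $N_{\rm one}=k/\rho^2$ and $N_{\rm est}=k^2/\rho^2$. See Duchi et al. (2018) for the estimation rate.

In $\ell_2$, the jointly interactive rate does not depend on $k$. For fixed $n_1,n_2,b$, however, $\psi=1$ once $k$ is large. At a small constant separation with $b=0$, two equal surveys need $n\alpha^2\asymp\sqrt{\log k}$. Estimation needs $n\alpha^2\gtrsim\log k$, by Fano's inequality and Lemma B.1. The quadratic relation in Corollary 3.2 therefore cannot be improved.

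The proof is in Appendix D.

- **Lower bound.** We remove the messages by letting each survey answer every string of bits it might receive. This multiplies the product of the two information bounds by $2^b$. We then apply Corollary 3.1.
- **Upper bound.** The protocol below never adapts to replies, and its $b$ bits are random. Thus two-way communication about the data is no more useful than a shared seed of the same length.

### 4.2 Privacy Mechanism and Testing Procedure for the Upper Bound

Let $L=\lfloor n_2/n_1\rfloor$. There are $K=2^bL$ mechanisms, indexed by $e=(w,l)\in\{0,1\}^b\times[L]$. Mechanism $e$ is specified by sign vectors $\mathbf f_{e,1},\dots,\mathbf f_{e,m}\in\{\pm1\}^k$. These vectors are deterministic, and the alternative may be chosen with knowledge of them.

**Definition 4.1 (Mechanism $e$).** An owner with datum $x\in[k]$ draws $j$ uniformly from $[m]$. The owner sets $S=\mathbf f_{e,j}(x)$ with probability $(1+\tau)/2$, and $S=-\mathbf f_{e,j}(x)$ otherwise. The reply is $S$ times the $j$th coordinate vector of $\mathbb R^m$.

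This is $\alpha$-LDP because $(1+\tau)/(1-\tau)=\exp(\alpha)$.

*Testing procedure.*

1. The first curator draws $(w,l)$ uniformly and sends $w$. It applies mechanism $(w,l)$ to all its owners.
2. The second curator forms $L$ disjoint batches of $n_1$ owners. It applies mechanism $(w,l')$ to batch $l'$.
3. The analyst applies the test of Section 2.3 to the first sample and batch $l$.

For $0<u\le k$, let $h(u)=u\log(ek/u)$.

**Lemma 4.1 (Power of the test).** *The test has level $\gamma$ under every null. For each $u\in[1,k]$, one can choose $m$ and the sign vectors so that the type II error is at most $\beta$ whenever $\boldsymbol\delta=\mathbf p_Y-\mathbf p_Z$ satisfies*
$$\|\boldsymbol\delta\|_1\le\sqrt u\,\|\boldsymbol\delta\|_2\qquad\text{and}\qquad\|\boldsymbol\delta\|_2^2\ge C\Big(\frac1{N_1}+\sqrt{\frac{h(u)}M}\Big).$$

## 5 Two-Sample Testing for Hölder and Besov Densities with Separate Surveys

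### 5.1 Hölder and Besov Smoothness Classes

We use the classes of Mun et al. (2024). Fix $s>0$ and $R>1$, and let $s_0$ be the largest integer strictly below $s$.

The *Hölder ball* consists of functions on $[0,1]^d$ whose partial derivatives up to order $s_0$ are bounded by $R$, and whose derivatives of order $s_0$ are $(s-s_0)$-Hölder with constant $R$.

The *Besov ball* with index $q\in[1,\infty]$ consists of functions $F$ for which the sequence $(2^{js}\|F_j\|_{\mathbb L_2})_{j\ge0}$ has $\ell_q$ norm at most $R$. Here $F_j$ is the projection of $F$ onto the Haar wavelets of level $j$.

For either ball, let $\mathcal P$ contain the pairs of densities $f_Y,f_Z\le R$ whose difference lies in the ball. The distance is $\|f_Y-f_Z\|_{\mathbb L_r}$, for any $r\in[1,2]$.

### 5.2 Private Minimax Rates for Density Testing

**Theorem 5.1 (Minimax rate for densities).** *For both classes, all $n_1,n_2,b$ and all $\alpha\le1$ with $N_1\ge1$,*
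$$\rho^*\asymp N_1^{-\frac s{2s+d}}\vee M^{-\frac s{4s+3d}}.$$

This is (1) with $N_{\rm one}=\rho^{-(2s+d)/s}$ and $N_{\rm est}=\rho^{-(2s+2d)/s}$. It explains the exponent $4s+3d$ as the sum of a testing exponent and an estimation exponent.

When $b=0$ and $n_1\asymp n_2$, the test of Mun et al. is optimal even among pairs of fully interactive surveys. The jointly interactive rate is reached exactly when $2^bn_2/n_1\gtrsim N_1^{d/(2s+d)}$.

The proof is in Appendix E.

- **Lower bound.** We apply the argument for Theorem 4.1 to sums of bumps with random signs.
- **Upper bound.** We bin the data and apply Lemma 4.1.

### 5.3 Low Privacy and Trusted Curators

Corollary 3.1 requires only information bounds, so it applies in other privacy regimes. Let $b=0$ and $n_1=n_2=n$, and consider two settings.

**(a)** The surveys are $\alpha$-LDP for an arbitrary $\alpha>0$. Put $N=n\sinh^2(\alpha/2)$.

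**(b)** Each survey has $n/n_0$ owners, each holding $n_0$ observations. Condition (2) is required only for $x,x'$ that differ in one observation, and $\alpha\le1$. Put $N=nn_0\alpha^2$.

**Theorem 5.2 (Other privacy regimes).** *In both settings and for both classes, if $N\ge1$, then*
$$\rho^*\asymp N^{-\frac{2s}{4s+3d}}\vee n^{-\frac{2s}{4s+d}}.$$

Setting (a) determines the dependence on large $\alpha$, where the bounds of Mun et al. differ exponentially.

Setting (b) with $n_0=n$ describes two trusted curators who each publish an arbitrary differentially private summary. The proof, in Appendix F, shows that noisy histograms are optimal summaries. For fixed $\alpha$, one curator holding both samples attains the non-private rate, for example by a noisy majority vote over subsamples. Two separate curators are polynomially slower whenever $s<d/4$.

## 6 Discussion

For multinomials and smooth densities, the benefit of interaction in two-sample testing comes from agreeing on which questions to ask. That agreement can be obtained through communication or through a larger second sample, at the rate of one bit per doubling.

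The full trade-off in $b$ and $n_2/n_1$ is proved only for $\alpha\le1$ and known smoothness. We also fix the order of the messages in advance. An adaptive order can be simulated by doubling $b$, and we do not know whether it helps. The sign vectors come from the probabilistic method, so an explicit construction would be useful. Finally, it would be interesting to find the analogue of (1) for general kernel distances, where many scales contribute at once.

## Appendix A. Overview of Appendix

Appendix B proves three preliminary lemmas. Appendix C proves the results of Section 3. Appendices D, E and F prove Theorems 4.1, 5.1 and 5.2. The standard probability inequalities that we use by name can be found in Boucheron et al. (2013).

## Appendix B. Preliminary Results

### B.1 Divergence between Records

Let $\mathbb T_P$ denote either of the following laws:

(i) the law of the record of one survey of $n$ owners, when its data have law $P$ and the bits it receives are a fixed string;

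(ii) the joint law of both records when $P_Y=P$, with $P_Z$ held fixed and $n=n_1$.

For a record $y$ and a second distribution $P'$, put
$$g_i(x)=\frac{\ell_i(y\mid x)}{\int\ell_i(y\mid\cdot)\,dP},\qquad\zeta_i=\int g_i\,d(P'-P).$$
The next lemma uses the factorization of the likelihood over owners, as in Joseph et al. (2019).

**Lemma B.1.** *With expectations taken under $\mathbb T_P$, we have $\mathbb E\zeta_i=0$ and*
$$\mathrm{KL}(\mathbb T_P\|\mathbb T_{P'})=\sum_{i=1}^n\mathbb E[\zeta_i-\log(1+\zeta_i)]\tag{5}$$
*for every $\alpha>0$. If $\alpha\le1$, the functions $f_i=(g_i-1)/(2\alpha)$ satisfy $|f_i|\le1$, do not depend on $P'$, and*
$$\mathrm{KL}(\mathbb T_P\|\mathbb T_{P'})\le6\alpha^2\sum_{i=1}^n\mathbb E\Big(\int f_i\,d(P'-P)\Big)^2\le6n\alpha^2\|P'-P\|_1^2.\tag{6}$$

*Proof.* The data are independent. Hence the density of $\mathbb T_P$ is $\prod_i\int\ell_i\,dP$ times a factor that does not involve $P$. It follows that $d\mathbb T_{P'}/d\mathbb T_P=\prod_i(1+\zeta_i)$.

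The factor $1+\zeta_i$ is the likelihood ratio when only owner $i$ has law $P'$. All these laws are equivalent by (2), so $\mathbb E\zeta_i=0$. This proves (5).

By (2), both $g_i$ and $1+\zeta_i$ lie in $[e^{-\alpha},e^\alpha]$. Thus
$$\zeta_i-\log(1+\zeta_i)=\int_0^{\zeta_i}\frac{t}{1+t}\,dt\le\frac{e^\alpha\zeta_i^2}2.$$
For $\alpha\le1$ we have $|g_i-1|\le2\alpha$, and $\zeta_i=2\alpha\int f_i\,d(P'-P)$. Since $2e<6$, (6) follows. ∎

### B.2 Removing the Messages

Let curator $i$ receive $b_i$ bits, so that $b_1+b_2=b$.

**Lemma B.2.** *There are families $\{\mathbb A_P\}$ and $\{\mathbb B_P\}$ such that the pair of records is distributed as a fixed function of a draw from $\mathbb A_{P_Y}\otimes\mathbb B_{P_Z}$, and*
$$\mathrm{KL}(\mathbb A_P\|\mathbb A_{P'})\le6\cdot2^{b_1}N_1\|P-P'\|_1^2,\qquad\mathrm{KL}(\mathbb B_P\|\mathbb B_{P'})\le6\cdot2^{b_2}N_2\|P-P'\|_1^2.$$

*Proof.* At any step, the density of the joint past is the product of the terms $\int\ell_i\,dP_Y$ of the first survey and the terms $\int\ell_i\,dP_Z$ of the second. Each term is evaluated on its own survey's partial record. So the conditional law of a survey's next reply, given the joint past, depends only on its own record and its own data law. The same conditional law applies when the incoming bits are a fixed string.

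Build a random tree for the first survey as follows. At each query, draw the reply from this conditional law under $P$, given the record on the current branch. Whenever a bit is due to arrive, split into two branches, one for each value. Continue the two branches conditionally independently. Let $\mathbb A_P$ be the law of this tree, and define $\mathbb B_P$ in the same way for the second survey.

Given two independent trees, go through the steps of the protocol in order. At each message, compute the bit from the sender's current record and follow the matching branch of the receiver's tree. Every reply revealed in this way has the correct conditional law. We therefore obtain the true joint law of the records.

By the chain rule, $\mathrm{KL}(\mathbb A_P\|\mathbb A_{P'})$ is a sum of nonnegative expected conditional divergences, one for each node. The terms along one branch add up to the divergence in case (i) of Lemma B.1. The $2^{b_1}$ branches cover all nodes, so (6) gives the first bound. The second follows in the same way. ∎

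### B.3 Construction of the Sign Vectors

Let $\mathcal S_u=\{\mathbf z\in\mathbb R^k:\|\mathbf z\|_2=1,\ \|\mathbf z\|_1\le\sqrt u\}$. Call mechanism $e$ *good for $\mathbf z$* if
$$\frac1m\sum_{j=1}^m(\mathbf f_{e,j}^\top\mathbf z)^2\ge2^{-10}.$$
The next proof uses the small-ball method of Mendelson (2015).

**Lemma B.3.** *For all $K,m\ge1$ and $u\in[1,k]$, there are sign vectors such that, for every $\mathbf z\in\mathcal S_u$, the fraction of mechanisms that are not good for $\mathbf z$ is at most*
$$96\sqrt{h(u)/(Km)}+16/\sqrt m.$$

*Proof.* Draw all signs independently and uniformly, and let $\chi(t)=|t|\wedge1$. For a random sign vector $\mathbf f$ and a unit vector $\mathbf z$, we have $\mathbb E(\mathbf f^\top\mathbf z)^2=1$ and $\mathbb E(\mathbf f^\top\mathbf z)^4\le3$. The Paley–Zygmund inequality gives $\mathbb P(|\mathbf f^\top\mathbf z|\ge1/2)\ge3/16$. Hence $\mathbb E\chi(\mathbf f^\top\mathbf z)\ge3/32$.

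For a set $J$ of mechanisms, define
$$X_J=\sup_{\mathbf z\in\mathcal S_u}\sum_{e\in J}\sum_{j=1}^m\big\{\mathbb E\chi(\mathbf f^\top\mathbf z)-\chi(\mathbf f_{e,j}^\top\mathbf z)\big\}.$$
Symmetrization and contraction give $\mathbb EX_J\le2\,\mathbb E\sup_{\mathbf z\in\mathcal S_u}\mathbf G^\top\mathbf z$, where each coordinate $G_x$ is a sum of at most $Km$ independent signs.

For any $\lambda\ge0$ and $\mathbf z\in\mathcal S_u$,
$$\mathbf G^\top\mathbf z\le\lambda\sqrt u+\Big\{\sum_{x=1}^k(|G_x|-\lambda)_+^2\Big\}^{1/2}.$$
Integrating Hoeffding's tail bound gives $\mathbb E(|G_x|-\lambda)_+^2\le4Km\exp\{-\lambda^2/(2Km)\}$. Taking $\lambda^2=2Km\log(k/u)$, we obtain
$$\mathbb EX_J\le2\sqrt{Kmu}\,\big\{\sqrt{2\log(k/u)}+2\big\}\le6\sqrt{Km\,h(u)}.$$

Changing one sign vector changes $X_J$ by at most $1$. So $X_J-\mathbb EX_J$ is sub-Gaussian with variance proxy $Km/4$. There are $2^K$ sets $J$, and therefore
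$$\mathbb E\max_JX_J\le6\sqrt{Km\,h(u)}+K\sqrt m.$$
Fix a realization for which $\max_JX_J$ is at most this bound.

Given $\mathbf z$, let $J$ be the set of mechanisms that are not good for it. For $e\in J$, Cauchy–Schwarz gives $m^{-1}\sum_j\chi(\mathbf f_{e,j}^\top\mathbf z)<1/32$. Hence $X_J\ge m|J|/16$. Dividing by $Km/16$ proves the claim. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Theorem 3.1

Let $Z_1,\dots,Z_T$ be drawn from $\mathbb B_{\theta_0}$. Define
$$\hat\Phi(\theta)=\frac1T\sum_{t=1}^T\int\phi(y,Z_t)\,\mathbb A_\theta(dy),\qquad W(y)=\frac1T\sum_{t=1}^T\phi(y,Z_t)-\mathbb E\phi(y,Z_1).$$
Then $\hat\Phi(\theta)-\Phi(\theta,\theta_0)=\int W\,d\mathbb A_\theta$.

*Step 1: A uniform deviation bound.* We use a PAC-Bayes argument (McAllester, 1999). Fix $\lambda>0$. Hoeffding's lemma gives $\mathbb Ee^{\lambda|W(y)|}\le2e^{\lambda^2/(8T)}$ for every $y$. By Fubini's theorem and Markov's inequality, with probability at least $7/8$,
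$$\int e^{\lambda|W|}\,d\mathbb A_*\le16\,e^{\lambda^2/(8T)}.$$
On this event, the variational formula for the divergence gives, for all $\theta$ at once,
$$\lambda\int|W|\,d\mathbb A_\theta\le\mathrm{KL}(\mathbb A_\theta\|\mathbb A_*)+\log\int e^{\lambda|W|}\,d\mathbb A_*\le I+\log16+\frac{\lambda^2}{8T}.$$
Choose $\lambda^2=8T(I+\log16)$. Since $\log16<3$,
$$\sup_\theta|\hat\Phi(\theta)-\Phi(\theta,\theta_0)|\le\sqrt{\frac{I+\log16}{2T}}<\frac\Delta2.\tag{7}$$

*Step 2: The estimator.* The laws $\mathbb A_\theta$ have densities in the separable space $\mathbb L_1(\mathbb A_*)$. So there is a sequence in $\Theta$ whose laws are dense in $\{\mathbb A_\theta\}$ in total variation. Let $\hat\theta$ be the first member of this sequence with $\hat\Phi(\hat\theta)<\gamma+\Delta/2$. If there is none, take the first member.

When (7) holds, $\hat\Phi(\theta_0)<\gamma+\Delta/2$, so such a member exists by density. It satisfies $\Phi(\hat\theta,\theta_0)<\gamma+\Delta=1-\beta$. By (4), $\mathrm{dist}(\hat\theta,\theta_0)<\rho$. ∎

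### C.2 Proof of Corollary 3.1

Write $\mathrm{kl}$ for the divergence between Bernoulli laws. For $0<t\le1/2$, Pinsker's inequality and the bound $\log2$ on binary entropy give
$$\mathrm{kl}(3/4,t)\ge\max\Big\{\frac18,\ \frac34\log\frac1t-\log2\Big\}\ge\frac19\log\frac1t.\tag{8}$$
For the last step, use the first term when $\log(1/t)\le9/8$ and the second otherwise.

Let $\mathbb A_*$ be the mixture of the $\mathbb A_\theta$ under the prior. By Markov's inequality, the set $\Theta_0=\{\theta:\mathrm{KL}(\mathbb A_\theta\|\mathbb A_*)\le8I_1\}$ has prior mass at least $7/8$. Apply Theorem 3.1 to $\Theta_0$. The resulting estimator uses $T\le16(I_1+1)/\Delta^2$ draws.

Under the joint law of $(\theta,\hat\theta)$, the event $\mathrm{dist}(\hat\theta,\theta)<\rho$ has probability at least $(7/8)^2>3/4$. Under the product of the marginals, it has probability at most $e^{-H}$. The draws are independent given $\theta$, so data processing and (8) give
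$$TI_2\ge I(\theta;Z_1,\dots,Z_T)\ge\mathrm{kl}(3/4,e^{-H})\ge H/9.$$
Substituting the bound on $T$ completes the proof. ∎

### C.3 Proof of Corollary 3.2

Apply Theorem 3.1 to the families of Lemma B.2, with $\mathbb A_*=\mathbb A_{P_0}$ for any $P_0$. Since $\|P-P_0\|_1\le2$, we may take $I=24\cdot2^{b_1}N_1$. Thus $T\le C2^{b_1}(1+N_1)$.

If $b=0$, a draw from $\mathbb B_P$ is one run of the second survey. If each owner replies at most once, every reply in the tree has the law of a fresh owner's reply through an $\alpha$-LDP channel. Each branch contains at most $n_2$ such replies. In both cases, one draw from $\mathbb B_P$ needs at most $2^{b_2}n_2$ owners. ∎

## Appendix D. Proof of Theorem 4.1

We first put the rate in a more convenient form. Since $h$ increases on $(0,k]$, the equation
$$M\xi_*^4=h(k\wedge\xi_*^{-2})$$
has a unique positive solution $\xi_*$.

If $M\ge k^3$, then $\xi_*=\xi$. Otherwise $t=k\xi_*^2$ exceeds $1$, and
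$$\xi_*^6=\frac{\log(et)}M,\qquad\frac{k^3}M=\frac{t^3}{\log(et)}\in[t^2,t^3].$$
Hence $\log(et)\le\log(ek^3/M)\le3\log(et)$, so $\xi_*\asymp\xi$.

Replacing $\xi$ by $\xi_*$ in the definition of $\psi$ changes the claimed rate by at most a constant factor. We make this replacement and put $u=k\wedge\psi^{-2}$.

### D.1 Upper Bound

*Proof of Lemma 4.1.* Condition on the mechanism $e$ drawn by the first curator, and write $n=n_1$. The two compared groups use the same channel, which proves the level.

*Step 1: Choose the design.* Take $m=\lceil C(1+h(u)/K)\rceil$. For large $C$, Lemma B.3 shows that $e$ is good for $\boldsymbol\delta/\|\boldsymbol\delta\|_2$ with probability at least $1-\beta/2$. Since $K\ge2^bn_2/(2n_1)=M/(2N_1^2)$,
$$\sqrt m\le C\big(1+N_1\sqrt{h(u)/M}\big).\tag{9}$$
Suppose from now on that $e$ is good.

*Step 2: Bound the moments.* The vectors $\mathbf D_i$ in (3) have mean $\boldsymbol\mu=(\tau/m)(\mathbf f_{e,j}^\top\boldsymbol\delta)_{j\le m}$. Since $\tau\ge\alpha/3$,
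$$\Lambda:=n\sqrt m\,\|\boldsymbol\mu\|_2^2\ge\frac{2^{-10}n\tau^2\|\boldsymbol\delta\|_2^2}{\sqrt m}\ge\frac{cN_1\|\boldsymbol\delta\|_2^2}{\sqrt m}.$$
By (9), the separation condition makes $\Lambda$ larger than any required constant.

Each reply has second moment matrix $\mathbf I/m$, so $\mathbb E\mathbf D_i\mathbf D_i^\top\preceq(4/m)\mathbf I$. With $\Sigma=\mathrm{Cov}(\mathbf D_i)$, we obtain
$$\mathbb EU=n(n-1)\|\boldsymbol\mu\|_2^2\ge\frac{n^2\|\boldsymbol\mu\|_2^2}2,$$
$$\mathrm{Var}\,U=4n(n-1)^2\boldsymbol\mu^\top\Sigma\boldsymbol\mu+2n(n-1)\,\mathrm{tr}\,\Sigma^2\le\frac{16n^3\|\boldsymbol\mu\|_2^2+32n^2}m,$$
$$\mathbb E(U^*)^2=2n(n-1)\,\mathbb E(\mathbf D_1^\top\mathbf D_2)^2\le\frac{32n^2}m.$$

*Step 3: Bound the error.* We compare these moments in the manner of Kim et al. (2022). If the test accepts, then either $U<\mathbb EU/2$ or $\mathbb P(U^*\ge\mathbb EU/2\mid\text{data})>\gamma$. By the Chebyshev and Markov inequalities, the probability of acceptance is at most
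$$\frac{256}\Lambda+\frac{512}{\Lambda^2}+\frac{512}{\gamma\Lambda^2}.$$
This is at most $\beta/2$ for large $\Lambda$. ∎

*Proof of the upper bound.* If $\psi=1$, the claim is trivial because $\|\boldsymbol\delta\|_r\le2$. Otherwise $\psi^2\ge1/N_1$ and $M\psi^4\ge h(u)$.

Suppose that $\|\boldsymbol\delta\|_2\ge C\psi$, with $C\ge2$ large. Then $\|\boldsymbol\delta\|_1\le2\le\|\boldsymbol\delta\|_2/\psi$. Also $\|\boldsymbol\delta\|_1\le\sqrt k\|\boldsymbol\delta\|_2$. So both conditions of Lemma 4.1 hold, and the alternative is detected.

If instead $\|\boldsymbol\delta\|_2<C\psi$, then $\|\boldsymbol\delta\|_1\le2\wedge(C\psi\sqrt k)\le C\psi\sqrt u$. By interpolation,
$$\|\boldsymbol\delta\|_r\le\|\boldsymbol\delta\|_1^{2/r-1}\|\boldsymbol\delta\|_2^{2-2/r}\le C\psi u^{1/r-1/2}.$$
Every alternative with a larger $\ell_r$ norm is therefore detected. ∎

### D.2 Lower Bound

Let $a\ge2$ and $\nu\ge1$ be integers. A *block family* is a set of distributions
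$$P_\theta=P_0+\sum_{j=1}^\nu\delta_{j,\theta_j},\qquad\theta\in[a]^\nu,$$
where the signed measures satisfy $\sum_{l=1}^a\delta_{j,l}=0$ and $\|\delta_{j,l}\|_1\le\eta$. We call it *$\rho$-separated* if two conditions hold:

- $\mathrm{dist}(P_\theta,P_0)\ge\rho$ for every $\theta$;
- $\mathrm{dist}(P_\theta,P_{\theta'})\ge\rho$ whenever $\theta$ and $\theta'$ differ in at least $\nu/4$ coordinates.

**Lemma D.1.** *Suppose that $\mathcal P$ contains all pairs formed from $P_0$ and the members of a $\rho$-separated block family. If some $\alpha$-LDP protocol with $b$ bits has a test that succeeds at separation $\rho$, then $v=\nu\eta^2$ satisfies*
$$N_1v\ge c\qquad\text{and}\qquad Mv^2\ge c\,\nu\log a.$$

*Proof.* Let $\theta$ be uniform on $[a]^\nu$.

*Step 1: The one-sample bound.* Use case (ii) of Lemma B.1 with $P=P_Z=P_0$ and $P'=P_\theta$. The test separates these two laws, so Pinsker's inequality shows that their divergence is at least $2\Delta^2$.

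For any fixed $f$ with $|f|\le1$, the variables $\int f\,d\delta_{j,\theta_j}$ are independent, centered and bounded by $\eta$. The functions $f_i$ in (6), and the law under which they are averaged, do not depend on $\theta$. Averaging (6) over $\theta$ therefore gives
$$2\Delta^2\le6N_1v.\tag{10}$$

*Step 2: The information in each survey.* Let $A$ be drawn from $\mathbb A_{P_\theta}$, as in Lemma B.2. The measure $P_\theta^{(j)}=P_\theta-\delta_{j,\theta_j}$ is the average of $P_\theta$ over $\theta_j$. It is therefore a distribution that depends only on the other coordinates $\theta_{-j}$. Since the coordinates are independent,
$$I_1=I(\theta;A)\le\sum_{j=1}^\nu I(\theta_j;A\mid\theta_{-j})\le\sum_{j=1}^\nu\mathbb E_\theta\,\mathrm{KL}\big(\mathbb A_{P_\theta}\|\mathbb A_{P_\theta^{(j)}}\big).\tag{11}$$
Lemma B.2 now gives $I_1\le6\cdot2^{b_1}N_1v$, and in the same way $I_2\le6\cdot2^{b_2}N_2v$. By (10), $1\le3N_1v/\Delta^2$. Hence
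$$(I_1+1)I_2\le54\,Mv^2/\Delta^2.$$

*Step 3: The mass of a ball.* Fix $\theta'$. If $\mathrm{dist}(P_\theta,P_{\theta'})<\rho$, then $\theta$ and $\theta'$ agree in more than $3\nu/4$ coordinates. The number of agreements is binomial with parameters $\nu$ and $1/a\le1/2$. So this event has probability at most $1/2$. By Chernoff's bound and (8), it also has probability at most $a^{-\nu/9}$.

Corollary 3.1 applies with $H=\max\{\log2,(\nu\log a)/9\}$ and gives
$$(I_1+1)I_2\ge c\,\nu\log a.\tag{12}$$
Together with Step 2, this proves the lemma. ∎

*Proof of the lower bound.* Let $\nu=1\vee\lfloor u/2\rfloor$ and $a=\lfloor k/\nu\rfloor$. Then $u/4\le\nu\le u$ and $a\ge2$. Also $ek/u\le2ea\le a^4$, so
$$\nu\log a\ge h(u)/16.$$

Choose $\nu$ disjoint blocks of $a$ categories, and let $P_0$ be uniform on their union. Let $t=c_0\psi\sqrt\nu$ for a small constant $c_0\le1$. Since $\nu\le\psi^{-2}$, we have $t\le1$. Define
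$$\delta_{j,l}=\frac t\nu\,\big(\text{point mass at the }l\text{th category of block }j\ -\ \text{uniform law on block }j\big).$$
This is a block family with $\eta=2t/\nu$, so $v=4c_0^2\psi^2$.

The difference $P_\theta-P_0$ has $\nu$ entries of size at least $t/(2\nu)$. If $\theta$ and $\theta'$ differ in at least $\nu/4$ coordinates, then $P_\theta-P_{\theta'}$ has at least $\nu/2$ entries of absolute value $t/\nu$. The family is therefore $\rho$-separated in $\ell_r$ with
$$\rho=\tfrac12\,t\,\nu^{1/r-1}\ge\tfrac14\,c_0\,\psi u^{1/r-1/2}.$$

By the definition of $\psi$, either $\psi\le N_1^{-1/2}$ or $\psi\le\xi_*$. In the first case, $N_1v\le4c_0^2$. In the second, $M\psi^4\le h(u)$, so $Mv^2\le256\,c_0^4\,\nu\log a$. For small $c_0$, Lemma D.1 rules out a successful test in both cases. ∎

## Appendix E. Proof of Theorem 5.1

Let $\kappa_0=N_1^{1/(2s+d)}\wedge M^{1/(4s+3d)}\ge1$. Let $\kappa$ be the power of two in $[\kappa_0,2\kappa_0)$, and put $k=\kappa^d$. We must show that $\rho^*\asymp\kappa^{-s}$. Partition $[0,1]^d$ into cubes $B_1,\dots,B_k$ of side $1/\kappa$.

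### E.1 Upper Bound

Let $F=f_Y-f_Z$, and let $\Pi F$ be the function obtained by averaging $F$ over each cube. The difference $\boldsymbol\delta$ of the binned probability vectors satisfies
$$\sqrt k\,\|\boldsymbol\delta\|_2=\|\Pi F\|_{\mathbb L_2}\ge c\|F\|_{\mathbb L_2}-C\kappa^{-s},\tag{13}$$
with positive constants depending only on $s,d,R$. For the Hölder ball, this inequality is Lemma 7.2 of Arias-Castro et al. (2018). For the Besov ball, it follows from
$$\|F-\Pi F\|_{\mathbb L_2}^2=\sum_{2^j\ge\kappa}\|F_j\|_{\mathbb L_2}^2\le\frac{R^2\kappa^{-2s}}{1-2^{-2s}}.$$

The choice of $\kappa$ gives
$$k\Big(\frac1{N_1}+\sqrt{\frac kM}\Big)\le C\kappa^{-2s}.$$
Suppose that $\|F\|_{\mathbb L_r}\ge C'\kappa^{-s}$ for a large constant $C'$. Since $\|F\|_{\mathbb L_2}\ge\|F\|_{\mathbb L_r}$, (13) shows that Lemma 4.1 applies to the binned data with $u=k$. ∎

### E.2 Lower Bound

Choose a function $\varphi$, vanishing outside $[0,1]^d$, with $\int\varphi=0$ and $\sup|\varphi|=1$. For the Hölder ball, take it smooth with compact support in $(0,1)^d$. For the Besov ball, take a Haar wavelet of level zero. Let $\varphi_j$ be its copy on $B_j$, rescaled in the argument only. For a small constant $c_0$, define
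$$f_\theta=1+\omega\sum_{j=1}^k\theta_j\varphi_j,\qquad\theta\in\{\pm1\}^k,\qquad\omega=c_0\kappa^{-s}.\tag{14}$$

For $c_0\le\frac14\wedge(R-1)$, these are densities with values in $[3/4,R]$. Any difference between two of them, or between one of them and the uniform density, has the form $\omega\sum_jt_j\varphi_j$ with $|t_j|\le2$.

In the Hölder case, the derivatives of order $l\le s_0+1$ of this difference are bounded by $C\omega\kappa^l$. Its derivatives of order $s_0$ therefore change between $x$ and $x'$ by at most
$$C\omega\kappa^{s_0}\,(1\wedge\kappa\|x-x'\|)\le Cc_0\|x-x'\|^{s-s_0}.$$
In the Besov case, the difference lies in a single Haar level and has seminorm at most $2\omega\kappa^s=2c_0$. So for small $c_0$, all the pairs belong to $\mathcal P$.

Thus (14) is a block family with $a=2$, $\nu=k$ and $\eta=\omega/k$. It is $\rho$-separated in $\mathbb L_1$, and hence in $\mathbb L_r$, with $\rho=\omega\|\varphi\|_{\mathbb L_1}/2$. Here $v=c_0^2\kappa^{-2s-d}$.

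Since $\kappa\ge\kappa_0$, either $N_1v\le c_0^2$ or $Mv^2\le c_0^4k$. For small $c_0$, Lemma D.1 rules out a successful test. ∎

## Appendix F. Proof of Theorem 5.2

Now let $\kappa_0=N^{2/(4s+3d)}\wedge n^{2/(4s+d)}$. Define $\kappa$, $k$ and the cubes as in Appendix E. Again we must show that $\rho^*\asymp\kappa^{-s}$.

### F.1 Upper Bound

Split each sample into two halves. We construct independent unbiased estimates $\hat{\boldsymbol\delta},\hat{\boldsymbol\delta}'$ of the binned difference, each with covariance at most $\sigma^2\mathbf I$, where
$$\sigma^2=C\Big(\frac1{nk}+\frac1N\Big).$$
Every bin has probability $p_j\le1\wedge(R/k)$.

*Setting (a).* We use the unary encoding of Wang et al. (2017). Each owner releases $k$ conditionally independent bits. Bit $j$ equals one with probability $1/2$ if the datum lies in $B_j$, and with probability $1/(e^\alpha+1)$ otherwise. This channel is $\alpha$-LDP.

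Bit $j$ has mean $1/(e^\alpha+1)+\tau p_j/2$. Conditioning on the datum shows that the covariance of the bits is at most $(e^{-\alpha}+\max_jp_j)\mathbf I$. Subtract $1/(e^\alpha+1)$, multiply by $2/\tau$ and average over a half-sample. The bound on $\sigma^2$ follows from
$$e^{-\alpha}\tau^{-2}\le\sinh^{-2}(\alpha/2),\qquad\tau^{-2}=1+\sinh^{-2}(\alpha/2).$$

*Setting (b).* Each owner releases the bin counts of its observations in each half, with independent Laplace noise of scale $2/\alpha$. Changing one observation changes the counts by at most $2$ in $\ell_1$, so the privacy condition holds. The noise adds variance at most $(n/n_0)(8/\alpha^2)/\lfloor n/2\rfloor^2\le72/N$ to each estimated bin probability. The sampling covariance is at most $C(nk)^{-1}\mathbf I$.

In both settings, $\hat{\boldsymbol\delta}^\top\hat{\boldsymbol\delta}'$ has mean $\|\boldsymbol\delta\|_2^2$ and variance at most $k\sigma^4+2\sigma^2\|\boldsymbol\delta\|_2^2$. Reject when it exceeds $\sigma^2\sqrt{k/\gamma}$. By Chebyshev's inequality, this test has level $\gamma$ on $\mathcal P$. Its power is at least $1-\beta$ when $\|\boldsymbol\delta\|_2^2\ge C\sigma^2\sqrt k$.

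The choice of $\kappa$ gives $k^{3/2}\sigma^2\le C\kappa^{-2s}$, so (13) completes the proof. ∎

### F.2 Lower Bound

Use the family (14). Since $b=0$, the two records are independent, and we take their laws as $\mathbb A$ and $\mathbb B$. Inequalities (11) and (12) do not use privacy, so they still hold. We claim that
$$I_1\vee I_2\le C\omega^2\,(n\wedge N/k).\tag{15}$$

The density of $P_\theta^{(j)}$ equals $1$ on $B_j$ and $f_\theta$ elsewhere. By data processing, each term of (11) is at most $n\,\chi^2(P_\theta\|P_\theta^{(j)})\le n\omega^2/k$. Summing over $j$ gives the bound $n\omega^2$. It remains to prove the bound $C\omega^2N/k$.

*Setting (b).* We argue as in Karwa and Vadhan (2018). Change the laws of an owner's observations from $P$ to $P'$, one at a time. Each change multiplies the expected value of $\ell_i(y\mid\cdot)$ by at most
$$1+(e^\alpha-1)\|P-P'\|_1/2\le\exp(\alpha\|P-P'\|_1).$$
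The same holds in the reverse direction. So in (5), applied with the product laws of the owners' data, $|\log(1+\zeta_i)|\le n_0\alpha\|P-P'\|_1$.

Since $\mathbb E(1+\zeta_i)=1$, Hoeffding's lemma gives $-\mathbb E\log(1+\zeta_i)\le n_0^2\alpha^2\|P-P'\|_1^2/2$. Summing over the $n/n_0$ owners bounds the divergence by $N\|P-P'\|_1^2/2$. Each of the $k$ terms of (11) is thus at most $N\omega^2/k^2$, as required.

*Setting (a).* For $\alpha\le1$, the claim follows from setting (b) with $n_0=1$. Let $\alpha>1$, so that $N\asymp ne^\alpha$. Apply (5) with $P=P_\theta$ and $P'=P_\theta^{(j)}$, and write $\zeta_{ij}$ for the resulting variables. Then
$$|\zeta_{ij}|\le\omega w_{ij},\qquad w_{ij}:=\int_{B_j}g_i(x)\,dx\le\frac{e^\alpha}k.$$
The function $g_i$ does not depend on $j$. Since $f_\theta\ge3/4$ and $\int g_if_\theta=1$, we have $\sum_jw_{ij}\le4/3$.

In particular $|\zeta_{ij}|\le1/3$, so $\zeta_{ij}-\log(1+\zeta_{ij})\le\zeta_{ij}^2$. Summing over $i$ and $j$ bounds (11) by $(4/3)n\omega^2e^\alpha/k$. This proves (15).

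Finally, $\kappa\ge\kappa_0$ turns (15) into $I_1\vee I_2\le Cc_0^2\sqrt k$. Hence $(I_1+1)I_2\le C'c_0^2k$. For small $c_0$ this contradicts (12), so no test succeeds at separation $\omega\|\varphi\|_{\mathbb L_1}/2$. ∎
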